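# When Private Messages Spread: Exact Information Design for Reopening on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority that coordinates vaccination through private messages must expect people to share them. We determine what it can still guarantee. For binary-action games with suitable dominance states, on any finite sharing network, the best payoff secured by iterated dominance is the value of an explicit finite linear program. Under strategic complements and a monotone objective, this is the optimal worst-equilibrium payoff. The required designs can be enormous: in a game where nobody reads more than $k\ge2$ channels, making universal vaccination the unique equilibrium takes a number of messages that is a tower of $k-1$ exponentials in the inverse probability of the dominance state. We then solve the threshold reopening game in a mean-field population. The guaranteed probability of reopening has an explicit formula, which depends on word of mouth only through the fraction $\rho$ of people in its giant component. If the private optimum is interior and exceeds the public one, sharing costs nothing exactly when $\rho$ is at most an explicit positive threshold.

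## I. Introduction

A city that ties reopening to vaccination coverage creates a coordination problem. Residents may vaccinate because they expect the target to be met, or abstain because they expect it to be missed. Liu and Zhu [1] model this situation in their EPROACH framework. They propose to steer the population to safe reopening, as a unique equilibrium, by choosing the precisions of public and private signals. They leave peer-to-peer interactions on finite networks for future work.

Peer interactions create two difficulties for this program. First, the contacts that carry a virus also carry conversation, so the authority cannot decide which information stays private. Second, private signals remove bad equilibria by leaving each person unsure whether others are more convinced than she is. Someone who reads her neighbors' messages can work out how convinced they are. Sharing therefore undermines the mechanism that produces uniqueness.

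We allow arbitrary signals and treat the sharing network as a constraint. The analysis has three parts.

The first part characterizes the authority's guarantee on every finite network, assuming dominance states (Theorem 3). Each player must be willing to act at her turn in a random order, *conditional on the relative order of the players whose information she possesses*. Externalities may be local and of either sign.

The second part shows that sharing can raise the number of messages needed from linear to a tower of exponentials, in a game built for that purpose (Theorem 4).

The third part solves the mean-field reopening game (Theorem 6). Finite conversations cost the authority nothing. Under the conditions of Proposition 7, losses begin only when the giant component exceeds a positive critical size.

Section II reviews earlier work and Section III gives the model. Section IV treats finite networks, Section V treats reopening, and Section VI works out an example.

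## II. Related work

Worst-equilibrium design is well understood when messages are fully private or fully public. Morris, Oyama and Takahashi [2] characterize private design in binary-action supermodular games by sequential obedience. Li, Song and Zhao [3] solve private design in regime-change games. Public design is studied in [4], [5]. The two endpoints of our formula for reopening are these known private and public benchmarks. The recent work [6] has network externalities but private recommendations, and [7] uses players' existing private types to encrypt public announcements.

A second literature studies spillovers. Galperti and Perego [8] and Babichenko et al. [9] use secret sharing to show that a network constrains the designer only through inclusions between what players observe. We borrow that device. The outcome characterization in [8] concerns what can happen in some equilibrium, and [9] compares networks without computing worst-equilibrium values. Peer communication in voting and on random networks is considered in [10], [11]. Dahleh et al. [12] show that shared signals can restore multiplicity in global games. To our knowledge, the optimal guarantee under sharing has not been characterized before.

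Our proofs use three further ideas. Sending a player the round in which she should act follows [2]. Increasing sequences with indistinguishable subsequences are due to Jakobsen and were applied to extensive-form games in [13]. The potential argument in Lemma 5 is related to those of [14], [15] and to the belief constraint of [16].

## III. Formulation of the game with shared messages

There are $n$ players and a finite set of states $\Theta$ with full-support prior $\mu$. Each player vaccinates or abstains. When the set $X$ vaccinates, player $i$'s gain from vaccinating is $d_i(X,\theta)$, which does not depend on whether $i\in X$. These functions are arbitrary, so they can include infection risks, free riding and regime switching. The authority receives $W(X,\theta)$.

There are finitely many channels. Player $i$ reads a nonempty, commonly known set $S_i$ of them, for example her own and those of her neighbors. Let
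$$D_i=\{j:S_j\subseteq S_i\}.$$
Players with equal reading sets form a *team*. A *design* is a joint law of $\theta$ and a message vector $m$, with marginal $\mu$. Player $i$ observes $m_{S_i}$.

Actions are determined by iterated dominance, in the interim correlated sense of [17]. In round $r=1,2,\dots$, an unsettled player becomes *settled on vaccination* if
$$E\big[\min_X d_i(X,\theta)\mid m_{S_i}\big]>0,$$
where $X$ ranges over the sets consistent with the actions settled at $m$ in earlier rounds. She becomes settled on abstention if the same holds for $-d_i$. By induction, every Bayes–Nash equilibrium respects all settled actions.

We record the result as a *schedule* $z\in\mathbb Z^n$. Here $z_i=r$ or $z_i=-r$ means that $i$ is settled in round $r$ on vaccination or abstention, respectively, and $z_i=0$ means that she is never settled. Let $\mathcal X_r(z)$ be the family of sets that contain every $j$ with $0<z_j<r$ and no $j$ with $0<-z_j<r$. Define
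$$\underline d_i(z,\theta)=\min_{X\in\mathcal X_{|z_i|}(z)}\operatorname{sgn}(z_i)\,d_i(X,\theta),\qquad \underline W(z,\theta)=\min_{X\in\mathcal X_\infty(z)}W(X,\theta).$$
The *guarantee* $\Gamma$ is the supremum of $E\,\underline W(z,\theta)$ over designs.

The problem is *monotone* if $W$ and all $d_i$ are nondecreasing in $X$. In that case, the profile in which exactly the players with $z_i>0$ vaccinate is an equilibrium, by dominated convergence. It is the lowest equilibrium, so $\Gamma$ is the optimal worst-equilibrium payoff.

We use either of two assumptions.

**(A)** For every team and every assignment of actions to its members, some state makes these actions strictly dominant.

**(B)** The problem is monotone, and some state makes vaccination strictly dominant for everyone.

When the reading sets are distinct, (A) only asks for the usual two dominance regions.

## IV. Equilibrium analysis

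### A. Incentive analysis

The *pattern* of $z$ for player $i$ consists of the signs of $z_j$ and the weak order of $|z_j|$, for $j\in D_i$. A law $\nu$ on $\Theta\times\{-n,\dots,n\}^n$ with marginal $\mu$ is *locally obedient* if
$$\sum_{\theta}\ \sum_{z\text{ with pattern }\tau\text{ for }i}\nu(\theta,z)\,\underline d_i(z,\theta)\ge0\tag{1}$$
for every $i$ and every pattern $\tau$ with $z_i\ne0$. These are finitely many linear inequalities.

**Proposition 1.** *For any design, replace the distinct nonzero values $|z_j|$ by their ranks, keeping the signs. The resulting law of $(\theta,z)$ is locally obedient.*

*Proof.* Each $z_j$ is a function of $m_{S_j}$. Hence $m_{S_i}$ determines the event that $i$'s pattern is $\tau$ and $|z_i|=r$. On this event $E[\underline d_i(z,\theta)\mid m_{S_i}]>0$, by the definition of round $r$. Integrating and summing over $r$ gives (1). Passing to ranks preserves the patterns, $\underline d_i$ and $\underline W$. ∎

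With private channels and strategic complements, the inequalities for $z_i>0$ are the sequential obedience condition of [2]. To see what sharing adds, take two players who each gain $\mathbf 1\{\text{the other vaccinates}\}-c$, with $0<c<1/2$, except in a dominance state of probability $\varepsilon$. With private channels, a uniformly random order satisfies (1). If $S_1\subset S_2$, player 2 knows the order, and outside an event of probability $O(\varepsilon)$ she can only go second. Player 1's inequality then limits the probability of vaccination to $O(\varepsilon)$.

### B. The exact guarantee

A player observes much more than her pattern, so (1) might seem too weak to be sufficient. The following result lets us hide the rest. Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

**Lemma 2** (Jakobsen; see [13, Theorem 10]). *Fix $r\ge2$. For each $\varepsilon\in(0,1]$ there are random integers $1\le t_1<\dots<t_r\le T$, with $T=\exp_{r-2}(O(1/\varepsilon))$, such that any two subsequences of equal length have laws within total variation distance $\varepsilon$. Conversely, for small $\varepsilon$, every such sequence requires $T\ge\exp_{r-2}(\Omega(1/\varepsilon))$.*

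Call a law of $(\theta,X)$ *fully implementable* if it is the limit of the laws of $(\theta,\{i:z_i>0\})$ along designs that settle all players with probability tending to one.

**Theorem 3.** *Under (A) or (B), for any reading sets,*
$$\Gamma=\max\{E_\nu\underline W:\nu\text{ is locally obedient}\}.\tag{2}$$
*Under (A), a law is fully implementable if and only if it is induced by a locally obedient law on schedules without zero entries. Designs with finitely many messages suffice for both statements.*

*Proof.* Proposition 1 and compactness give the upper bound and the necessity statement.

For the converse, fix a locally obedient $\nu$. Under (B), first replace all negative entries by zero. This preserves $\underline W$ and, for $z_i>0$, $\underline d_i$. Each new inequality (1) is a sum of old ones.

*Step 1: hiding the rounds.* Draw $(\theta,z)\sim\nu$. Independently draw $t_1<\dots<t_n$ from Lemma 2, taking $t_1=1$ if $n=1$. Give player $i$ the *note* $y_i=\operatorname{sgn}(z_i)t_{|z_i|}$, with $y_i=0$ if $z_i=0$. The schedules $y$ and $z$ have the same patterns and the same values of $\underline d_i$ and $\underline W$.

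For a finite measure $P$ on pairs $(\theta,y)$ and a view $\bar y\in\mathbb Z^{D_i}$ with $\bar y_i\ne0$, define the balance
$$\Lambda_i(\bar y)=\sum_{\theta,\ y:\,y_{D_i}=\bar y}P(\theta,y)\,\underline d_i(y,\theta).$$
Start with $P$ equal to the law just constructed, and let $\|d\|=\max|d_i|$.

Fix $i$ and a pattern $\tau$ with $z_i\neq0$. For all $z$ with this pattern, $y_{D_i}$ is the same function of a subsequence of $t$ of the same length. Its conditional laws are therefore within $\varepsilon$ of one reference law. Substituting that law would make each balance a nonnegative multiple of the left side of (1). Consequently the negative parts satisfy
$$\sum_{\bar y}\Lambda_i(\bar y)^-\le2\varepsilon\|d\|.\tag{3}$$

*Step 2: making incentives strict.* Process the teams in nonincreasing order of the size of their reading sets. Consider a team $K$, and let $D=D_i$ for $i\in K$. For each view $\bar y$ of positive mass with $\bar y_K\ne0$, choose a state in which the actions prescribed by the nonzero entries of $\bar y_K$ are strictly dominant. Such a state exists by (A) or (B), with a uniform margin $\kappa>0$. At that state, and at the note vector equal to $\bar y$ on $D$ and zero elsewhere, add the mass
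$$\kappa^{-1}\max_{i\in K,\ \bar y_i\ne0}\Lambda_i(\bar y)^-+\varepsilon P(y_D=\bar y).$$
All balances of $K$ at $\bar y$ are now positive.

Players outside $D$ receive zero notes on the added mass, so their balances do not change. This includes every team already processed. Players in $D\setminus K$ are processed later, and the total deficit of each grows by at most $\|d\|$ times the mass added. By (3) and induction over teams, the total added mass is at most $C\varepsilon$, with $C$ depending only on the game.

For small $\varepsilon$, multiply the measure by $1-C\varepsilon/\min\mu$. Its marginal on $\Theta$ is then at most $\mu$. Restore the marginal $\mu$ by adding mass at $y=0$. The resulting law is within $O(\varepsilon)$ of that in Step 1, and every balance at a view that occurs is positive.

*Step 3: delivering the notes.* We use secret sharing as in [8], [9]. Encode the finitely many notes in a cyclic group. Independently for each $j$, draw $|S_j|$ group elements uniformly subject to summing to $y_j$, and place one in each channel of $S_j$. Any proper subset of these shares is uniform, whatever $y_j$ is. Thus player $i$ recovers $y_{D_i}$ and learns nothing more about $(\theta,y)$.

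We claim that a player with $|y_i|=r>0$ is settled on the action $\operatorname{sgn}(y_i)$ by round $r$. Suppose this holds for smaller $r$. Then every set consistent with earlier rounds lies in $\mathcal X_r(y)$, so her conditional worst-case gain from that action is at least
$$\Lambda_i(\bar y)/P(y_{D_i}=\bar y)>0.$$
She cannot have been settled earlier on the opposite action, because the families of consistent sets only shrink. This proves the claim.

The design therefore secures $E_\nu\underline W-O(\varepsilon)$. If $\nu$ has no zero entries, it settles everyone as prescribed with probability $1-O(\varepsilon)$. Let $\varepsilon\to0$. ∎

Under (B), the theorem also covers a random network that the authority does not observe. Suppose the reading sets are independent of $(\theta,m)$ and each player knows only her own. Treat each possible pair $(i,S)$ as a player, and average the payoffs over the network. The resulting problem again satisfies (B).

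### C. The number of messages

Lemma 2 makes the designs above very large. In general this cannot be avoided. We count messages by adding the alphabet sizes of all channels.

**Theorem 4.** *For each $k\ge2$ there is a game of strategic complements in which nobody reads more than $k$ channels, with the following property. When its dominance state has probability $\varepsilon\to0$, the least number of messages that makes universal vaccination the unique equilibrium is*
$$\exp_{k-1}(\Theta(1/\varepsilon)).$$
*With a private channel for every player, $O(1/\varepsilon)$ messages suffice. The constants depend on $k$.*

*Proof.* There are $k+1$ *chain players*, each reading only her own channel. In the dominance state all gains equal 1. The other states are the orderings $\sigma$ of the chain players, all equally likely. In state $\sigma$, a chain player gains
$$\mathbf 1\{\text{her immediate predecessor in }\sigma\text{ vaccinates}\}-\tfrac{k}{k+1},$$
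where the indicator is zero for the first player.

For each chain player $i$ and each ordered pair $\sigma\ne\sigma'$ that agree after deleting $i$, add an *observer*. She reads every channel except that of $i$. Outside the dominance state she gains $\mathbf 1\{\theta=\sigma\}-\mathbf 1\{\theta=\sigma'\}$.

*Upper bound.* Under the uniform law on orderings, schedule each chain player at her position. Schedule each observer together with the earliest chain player she reads. All inequalities (1) hold with equality: a chain player sees no order, and an observer sees the same pattern in her two states.

Apply Steps 1–3 with a sequence of length $k+1$ and accuracy $\varepsilon/C$. Make all repairs in the dominance state, scale by $1-\varepsilon$, and put the unused dominance mass at $y=0$. A zero note reveals the dominance state, so everyone always vaccinates. The number of messages is polynomial in $T=\exp_{k-1}(O(1/\varepsilon))$, which gives the bound.

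With private channels, only single entries of $t$ need to be indistinguishable. Then $t_j=U+j$ suffices, with $U$ uniform on $O(1/\varepsilon)$ consecutive integers.

*Lower bound.* Suppose universal vaccination is the unique equilibrium, so all $z_i>0$ almost surely. For an observer and any event $H$ that she observes, her incentives give
$$P(\sigma',H)\le P(\sigma,H)+\varepsilon.$$
Hence the messages she reads have laws within $O(\varepsilon)$ under $\sigma$ and $\sigma'$.

Condition on the state being an ordering, and let $t_j$ be the round of the chain player in position $j$. Moving the player in position $j$ to position $j'$ is a bijection on orderings that preserves the order of the others. Averaging the preceding bound shows that the vectors $t_{-j}$, obtained by deleting entry $j$, have laws within $O(\varepsilon)$ of one another.

Summing (1) over the chain players gives
$$(1-\varepsilon)\,E\big[\#\{j:t_j<t_{j+1}\}-k\big]+(k+1)\varepsilon\ge0.$$
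So $t$ is strictly increasing with probability $1-O(\varepsilon)$. Conditioning on this event changes the distances by $O(\varepsilon)$.

Shorter subsequences are also within $O(\varepsilon)$. Indeed, exchanging an index $j$ for an unused index $j+1$ compares the same coordinates of $t_{-(j+1)}$ and $t_{-j}$. Any two index sets of equal size are connected by at most $(k+1)^2$ such exchanges or their reverses. By Lemma 2, some chain message is settled in a round at least $\exp_{k-1}(\Omega(1/\varepsilon))$.

The gains of chain players do not depend on the observers' actions. If a round settles no chain message, no later round does. There are therefore at least as many messages as rounds. ∎

## V. Informational control of reopening

We now use the payoff behind the equilibrium condition of [1]. A unit mass of players faces a threshold $\theta$. With coverage $A$, the gain from vaccinating is
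$$\mathbf 1\{A>\theta\}-c,\qquad 0<c<1.\tag{4}$$
Ties are broken against reopening. This reduced form omits free riding within a regime. The distribution function $G$ of $\theta$ has a density that is positive on an open interval containing $[0,1]$ and zero elsewhere. The Gaussian prior of [1] is an example.

We model sharing in mean field. A design is a joint law of $\theta$ and a distribution $\pi$ on a standard Borel message space. A fraction $q_k$ of players reads $k\ge1$ independent draws from $\pi$. The remaining fraction
$$\rho=1-\sum_kq_k,$$
called the *giant*, observes $\pi$ itself. Strategies are measurable functions of what is observed. The guarantee is the supremum over designs of the lowest equilibrium probability of reopening.

This describes an authority that does not know who occupies which position in a large random network. If people talk only to their neighbors, $q_{d+1}$ is the fraction with degree $d$. If messages are relayed, $q_k$ is the fraction in communication components of size $k$, and $\rho$ is the fraction in the giant component.

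We first show that finite conversations cannot stop contagion from the dominance region.

**Lemma 5.** *Consider finitely many groups with masses $w_i>0$, total mass $w$, and nonempty reading sets $S_i$ among finitely many channels. Suppose each channel is read by a mass of at most $\delta$. Let $g:\mathbb R\to[-c,1-c]$ be nondecreasing, put $\Psi(b)=\int_0^bg(s-\delta)\,ds$, and assume $\Psi(w)>0$.*

*Fix $\eta\in(0,1)$. Draw $u$ uniformly from $[0,L]$ and, given $u$, send an independent Poisson$(u)$ count $x_j$ on each channel. Put $g_u=g$ if $u\le(1-\eta)L$, and $g_u\equiv1-c$ otherwise. For a profile $s_i(x_{S_i})\in\{0,1\}$, write $B(x)=\sum_iw_is_i$. Call the profile closed if $s_i=1$ whenever $E[g_u(B)\mid x_{S_i}]>0$.*

*For all large $L$, the only closed profile is $s\equiv1$.*

*Proof.* Start from $s\equiv0$ and iterate $s_i\leftarrow\mathbf 1\{E[g_u(B)\mid x_{S_i}]>0\}$. The iterates increase. For each $x$ they eventually stabilize, so their limit $s$ is the least closed profile.

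Each iterate is nondecreasing in $x$. Indeed, higher observed counts raise the posterior of $u$ in the likelihood-ratio order, and a higher $u$ raises both $g_u$ and, stochastically, the unobserved counts. Hence $s$ is nondecreasing.

Fix a channel $j$, with unit vector $e_j$. The difference $s_i(x+e_j)-s_i(x)$ is nonnegative, depends only on $x_{S_i}$, and vanishes unless $s_i(x)=0$. Closedness and $g\le g_u$ give
$$E\big[(B(x+e_j)-B(x))\,g(B(x))\big]\le0.$$
Only readers of $j$ can change their action, so $0\le B(x+e_j)-B(x)\le\delta$. It follows that
$$E\big[\Psi(B(x+e_j))-\Psi(B(x))\big]\le0.$$
For bounded $f$, the Poisson law satisfies
$$\tfrac{d}{du}E[f(x)\mid u]=\sum_jE[f(x+e_j)-f(x)\mid u].$$
Summing over $j$ and integrating over $u$ therefore yields
$$\Psi(B(0))\ge E[\Psi(B(x))\mid u=L].\tag{5}$$

When $u=L\to\infty$, the total count $Y$ of group $i$ is $|S_i|L+O_P(\sqrt L)$. Its posterior, proportional to $u^Ye^{-|S_i|u}$ on $[0,L]$, concentrates on $u>(1-\eta)L$. Thus $s_i=1$ with probability tending to one, and the right side of (5) tends to $\Psi(w)$.

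If $B(0)<w$, convexity gives $\Psi(B(0))\le(1-\min_iw_i/w)\Psi(w)$. This contradicts (5) for large $L$. So $B(0)=w$, and monotonicity gives $s\equiv1$. ∎

To state the value, split the lowest $p$-fraction of thresholds into a low part and a high part, in proportions $c$ and $1-c$. For $v\in(0,1]$, pair their quantiles:
$$\ell_p(v)=G^{-1}(cpv),\qquad h_p(v)=G^{-1}\big(cp+(1-c)pv\big).$$
Define
$$C_\rho(\ell,h)=c\ell^++(1-c)\max\{\ell,\,h-\rho,\,0\},\qquad K_\rho(p)=\int_0^1C_\rho(\ell_p,h_p)\,dv.$$
We will use the identity
$$C_\rho(\ell,h)=c\ell^++(1-c)(h^+-\rho)+(1-c)(\rho+\ell^+-h^+)^+.\tag{6}$$

**Theorem 6.** *In the mean-field game (4), for every $(q_k)$, the guaranteed probability of reopening equals*
$$V(\rho)=\sup\Big\{0<p\le\min\{G(1),\,G(1-\rho)/c\}:\ K_\rho(p)\le(1-c)(1-\rho)\Big\}.\tag{7}$$
*For every $p<V(\rho)$ there is a design under which, in every equilibrium, everyone vaccinates and the city reopens with probability at least $p$.*

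*Proof. Upper bound.* Fix a design. Start from no vaccination, and in each round let those vaccinate who strictly gain against the previous round. Let $B_r$ be the vaccinated mass outside the giant after $r$ rounds. Let $R\le\infty$ be the first round in which a player who observes $\pi$ vaccinates. Both are functions of $\pi$.

The coverage $A_r=B_r+\rho\mathbf 1\{R\le r\}$ increases to a limit $A_\infty$. Since (4) is left-continuous in $A$, the limiting profile is an equilibrium. Let $\mathcal E=\{A_\infty>\theta\}$ and $p=P(\mathcal E)>0$. We show that $p$ is feasible in (7).

Put $a=B_R$ if $R<\infty$, and $a=1-\rho$ otherwise. We claim that
$$P(\theta<a\mid\pi,\mathcal E)\ge c.\tag{8}$$
If $R<\infty$, the giant's incentive gives $P(\theta<B_{R-1}\mid\pi)>c$, and $\{\theta<a\}\subseteq\mathcal E$. If $R=\infty$, then $\theta<B_\infty\le a$ on $\mathcal E$. This proves (8), which implies $cp\le G(1-\rho)$. Clearly also $p\le G(1)$.

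Players outside the giant who join in round $r+1$ expect a gain, so
$$E\big[(B_{r+1}-B_r)(\mathbf 1\{A_r>\theta\}-c)\big]\ge0.$$
Let $\varphi(b)=b+\rho\mathbf 1\{b>a\}$. For $B_r<b<B_{r+1}$ we have $A_r\le\varphi(b)\le A_\infty$. Summing over $r$ gives
$$E\int_0^{B_\infty}\big(\mathbf 1\{\varphi(b)>\theta\}-c\big)\,db\ge0.$$
Outside $\mathcal E$ the integrand is $-c$, so we may discard that event. On $\mathcal E$ we may extend the integral to $1-\rho$, because $\varphi\ge A_\infty$ on the added interval. Moreover, $\varphi(b)>\theta$ exactly when $b>\max\{\min(\theta,a),\theta-\rho\}$, a cutoff that is at most $1-\rho$ on $\mathcal E$. Hence
$$E\big[\max\{\min(\theta,a),\,\theta-\rho,\,0\}\mid\mathcal E\big]\le(1-c)(1-\rho).\tag{9}$$

Work conditionally on $\mathcal E$. Given $\pi$, draw $\ell$ from the lowest $c$-fraction of the conditional law of $\theta$, and $h$ from the remaining fraction. By (8), $\ell\le\min(a,h)$. Thus (9) implies
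$$E\,C_\rho(\ell,h)\le(1-c)(1-\rho).$$
It remains to prove $E\,C_\rho(\ell,h)\ge K_\rho(p)$.

The distribution function of $\theta$ given $\mathcal E$ is
$$F(b)=cP(\ell\le b)+(1-c)P(h\le b).$$
It is continuous and satisfies $pF\le G$. Applying $G^{-1}(pF(\cdot))$ to both $\ell$ and $h$ can only lower them, and hence $C_\rho$. We may therefore assume $F=\min\{G/p,1\}$.

The first two terms of (6) now have the same total expectation as for $(\ell_p,h_p)$ with $v$ uniform. The formula for $F$ also gives
$$P(\ell\le b)\le P(\ell_p\le b),\qquad P(h\le b)\ge P(h_p\le b).$$
For the last term of (6),
$$\begin{aligned}
E(\rho+\ell^+-h^+)^+&=\int P(h^+\le b<\ell^++\rho)\,db\\
&\ge\int\big[P(h_p^+\le b)-P(\ell_p^+\le b-\rho)\big]^+db\\
&=E(\rho+\ell_p^+-h_p^+)^+.
\end{aligned}$$
The final equality holds because $\ell_p$ and $h_p$ both increase in $v$. This proves $p\le V(\rho)$.

*Lower bound.* Fix $0<p<V(\rho)$, and suppose first that $\rho<1$. The function $K_\rho$ is nondecreasing, and strictly increasing where it is positive. Therefore
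$$K_\rho(p)<(1-c)(1-\rho),\qquad \ell_p(1)<1-\rho,\qquad h_p(1)<1.$$
Draw $v$ uniformly. Let $\theta=\ell_p(v)$ with probability $c$ and $\theta=h_p(v)$ otherwise. Then $\theta$ has the prior law conditioned on its lowest $p$-fraction. Define
$$g(b)=P\big(b+\rho\mathbf 1\{b>\ell_p(v)\}>\theta\big)-c.$$
The cutoff formula used for (9) shows that
$$\int_0^{1-\rho}g(b)\,db=(1-c)(1-\rho)-K_\rho(p)>0.$$
For integers $k_0$ and $J$, set
$$w=\sum_{k\le k_0}q_k\Big(\frac{J}{J+1}\Big)^k,\qquad\delta=\frac{k_0}{J+1}.$$
Choose $k_0$ and then $J$ so large that $\Psi(w)>0$, $\ell_p(1)<w$ and $h_p(1)<w+\rho$.

Draw $u$ and $x_1,\dots,x_J$ as in Lemma 5, independently of $(v,\theta)$. If $u>(1-\eta)L$, redraw $\theta$ from the prior conditioned on $\theta<0$. Let $\pi$ be uniform on the messages
$$(0,v),\ (1,x_1),\ \dots,\ (J,x_J).$$
Call this joint law the *campaign*. Its law of $\theta$ is at most $(1-\eta)/p+\eta/G(0)$ times the prior. It can thus be run with probability
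$$p'=\big[(1-\eta)/p+\eta/G(0)\big]^{-1},$$
with a null message sent to everyone on the remaining prior mass.

During the campaign, consider the players who read at most $k_0$ messages, none with index 0. Group them by the sequence of indices they read. These groups have total mass $w$, and each channel is read by a mass of at most $\delta$ of them. Given any equilibrium, set $s_i=1$ at those observations where group $i$ vaccinates with probability one.

The giant knows $(x,v)$. It assigns probability greater than $c$ to the event that $\theta\le\ell_p(v)$ or $\theta<0$, since the redraw has positive posterior probability. It therefore vaccinates whenever $B(x)>\ell_p(v)$. So the expected gain from vaccinating, given $(u,x)$, is at least $g_u(B(x))$. The profile $s$ is thus closed.

For large $L$, Lemma 5 gives $B\equiv w$. The giant then vaccinates throughout the campaign, and $A\ge w+\rho>\theta$. Everyone who reads a non-null message is certain of reopening and vaccinates. Finally, $p'\to p$ as $\eta\to0$.

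If $\rho=1$, then $\ell_p<0$. Use the same law of $\theta$, with redraw probability $\eta$, and announce only that the campaign is running. Then $P(\theta<0)>c$ during the campaign, so everyone vaccinates and the city reopens. In both cases $p<V(\rho)$ was arbitrary, which proves the theorem. ∎

The design secures full coverage. In the epidemic model of [1], with degree distribution $m^d$, full coverage gives
$$\dot\Theta^+\le\Big(\beta\lambda\,\bar d^{-1}\sum_dd^2m^d-\gamma\Big)\Theta^+.$$
Whenever the bracket is negative, $V(\rho)$ is therefore also the guaranteed probability of a reopening followed by extinction.

At $\rho=1$, formula (7) gives the public value $V(1)=\min\{G(1),G(0)/c\}$. At $\rho=0$, it gives the private value: the largest $p\le G(1)$ with $E[\theta^+\mid\theta\le G^{-1}(p)]\le1-c$. The next result locates the point where sharing starts to hurt.

**Proposition 7.** *The function $V$ is nonincreasing. Suppose $V(1)<V(0)<G(1)$, and put $p_0=V(0)$. Then*
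$$\rho_c=\inf_{0<v\le1}\big(h_{p_0}(v)^+-\ell_{p_0}(v)^+\big)>0,$$
*and $V(\rho)=V(0)$ if and only if $\rho\le\rho_c$.*

*Proof.* By (6), the constraint on $K_\rho$ is equivalent to
$$E[\theta^+\mid\theta\le G^{-1}(p)]+(1-c)\int_0^1(\rho+\ell_p^+-h_p^+)^+dv\le1-c.\tag{10}$$
Both this constraint and $cp\le G(1-\rho)$ tighten as $\rho$ grows.

The assumption gives $cp_0>G(0)$, so $G^{-1}(cp_0)>0$. The gap $h_{p_0}^+-\ell_{p_0}^+$ therefore extends to a continuous positive function on $[0,1]$, and $\rho_c>0$.

Since $p_0<G(1)$, the first term of (10) equals $1-c$ at $p_0$. Thus (10) holds at $p_0$ exactly when $\rho\le\rho_c$. In that case $\ell_{p_0}(1)\le h_{p_0}(1)-\rho\le1-\rho$, so the other constraint holds too. If $\rho>\rho_c$, continuity in $p$ makes (10) fail near $p_0$, and $V(\rho)<p_0$. ∎

The giant acts only after enough outsiders have done so. It needs belief $c$ that the threshold has already been crossed, and the low state of each pair provides exactly this belief. Incentives are lost only when the giant's own entry crosses the high threshold. Pairing states at least $\rho$ apart avoids that loss.

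On finite networks where no message reaches many people, the authority needs neither secret sharing nor knowledge of the network.

**Proposition 8.** *For every $p<V(0)$ there is $\delta>0$ with the following property. For each $n$, consider $n$ players with payoff (4) and $n$ channels. A single design makes everyone vaccinate and the city reopen with probability at least $p$, in every equilibrium, on every network in which no channel has more than $\delta n$ readers.*

*Proof.* Use the campaign for $\rho=0$ and a level strictly between $p$ and $V(0)$, sending only the count $x_j$ on channel $j$. Choose $\delta$ with $\Psi(1)>0$ and $\eta$ with $p'\ge p$. As before, every equilibrium yields a closed profile, now with $w_i=1/n$. There are finitely many networks for each $n$, so one $L$ makes Lemma 5 apply to all of them. ∎

## VI. Numerical example

Let $\theta$ be uniform on $[-0.2,1.05]$ and let $c=0.68$. Since $E[\theta^+\mid\theta\le0.8]=0.32$, the private value is $V(0)=G(0.8)=0.8$. At this level,
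$$\ell_{0.8}(v)=-0.2+0.68v,\qquad h_{0.8}(v)=0.48+0.32v,$$
so $\rho_c=0.32$. Formula (7) gives the following values.

| Fraction in the giant | Guaranteed probability of reopening |
|---|---|
| $0\le\rho\le0.32$ | $0.8$ |
| $\rho=0.8$ | $8/17\approx0.47$ |
| $\rho=1$ | $4/17\approx0.24$ |

Suppose the number of contacts with whom a person exchanges messages is Poisson with mean $\xi$. The giant fraction is then the largest solution of $\rho=1-e^{-\xi\rho}$. A giant appears once $\xi>1$, but the authority loses nothing until $\xi=-\ln(0.68)/0.32\approx1.21$.

## VII. Conclusion

Given dominance states, the effect of sharing on an information designer's guarantee is captured by one set of linear conditions: obedience conditional on the order that each player can observe. Meeting these conditions can require a tower of messages. In the mean-field reopening game, simple signals suffice, and the value depends only on the size of the giant component.

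Several questions remain. The linear program (2) has size at least exponential in the number of players, and it would be useful to find networks on which it simplifies. For $\rho>0$, we have not proved that values on finite random networks converge to (7). Free riding is covered by Theorem 3 under (A) and iterated dominance, but an explicit reopening formula with free riding and sharing remains open.

## References

[1] S. Liu and Q. Zhu, "EPROACH: A population vaccination game for strategic information design to enable responsible COVID reopening," arXiv:2110.06881, 2021.

[2] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, vol. 92, 2024.

[3] F. Li, Y. Song, and M. Zhao, "Global manipulation by local obfuscation," *Journal of Economic Theory*, vol. 207, 2023.

[4] I. Goldstein and C. Huang, "Bayesian persuasion in coordination games," *American Economic Review*, vol. 106, no. 5, 2016.

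[5] N. Inostroza and A. Pavan, "Adversarial coordination and public information design," *Theoretical Economics*, vol. 20, 2025.

[6] "Robust network coordination through information: Feasibility, optimality, and computation," arXiv:2612.43069.

[7] K. Kuwahara, S. Mikami, and Y. Yamamoto, "Public vs private communication in Bayesian games," arXiv:2612.43542.

[8] S. Galperti and J. Perego, "Games with information constraints: Seeds and spillovers," *Theoretical Economics*, vol. 20, 2025.

[9] Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi, "Multi-channel Bayesian persuasion," arXiv:2111.09789.

[10] T. T. Kerman, A. P. Tenev, and K. Zabarnyi, "Persuasion gains and losses from peer communication," arXiv:2509.09099.

[11] "Persuasion in networks: Can the sender do better than using public signals?" arXiv:2404.18965.

[12] M. A. Dahleh, A. Tahbaz-Salehi, J. N. Tsitsiklis, and S. I. Zoumpoulis, "Coordination with local information," *Operations Research*, vol. 64, 2016.

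[13] S. K. Jakobsen, T. B. Sørensen, and V. Conitzer, "Timeability of extensive-form games," arXiv:1502.03430; *Proc. ITCS*, 2016.

[14] J. Hofbauer and G. Sorger, "Perfect foresight and equilibrium selection in symmetric potential games," *Journal of Economic Theory*, vol. 85, 1999.

[15] D. M. Frankel, S. Morris, and A. Pauzner, "Equilibrium selection in global games with strategic complementarities," *Journal of Economic Theory*, vol. 108, 2003.

[16] J. Sákovics and J. Steiner, "Who matters in coordination problems?" *American Economic Review*, vol. 102, 2012.

[17] E. Dekel, D. Fudenberg, and S. Morris, "Interim correlated rationalizability," *Theoretical Economics*, vol. 2, 2007.
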